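# The Optimal Speed-Up of Bi-directional Search on Homogeneous Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bi-directional Fast Marching Tree algorithm (BFMT\*) is expected to save a factor $2^{d-1}$ over unidirectional search in loosely cluttered $d$-dimensional spaces. This paper determines how far that saving can be improved. We count node expansions, for searches that are correct on every graph whose edge costs obey a given Euclidean lower bound. A roadmap is *homogeneous* if its nodes are evenly spread and its costs from start and goal are nearly proportional to distance. On such roadmaps we find the minimum number of expansions to within a factor $1+o(1)$, for every fixed $d\ge2$. It is attained by bi-directional Dijkstra search with a *linear* potential, whose trees fill two ellipsoids. The $n$-sample roadmaps of BFMT\* are homogeneous away from obstacles, and also in slowly refined isotropic clutter of separated balls. With the Euclidean heuristic and a start–goal segment of positive clearance, the minimum is $\Theta(n/\log n)$ with high probability. In that case, as $n\to\infty$, A\* exceeds the minimum by a factor $\Theta((8/\sqrt{27})^d)$, and the best front-to-end bi-directional search exceeds it by a factor $\Theta((8/\sqrt{27})^{d/2})$.

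## I. Introduction

Sampling-based planners such as PRM\* [2] and FMT\* [3] reduce optimal motion planning to a search over random configurations. Starek et al. [1] introduced BFMT\*, which searches from both ends, and proved it asymptotically optimal. Their case for bi-directionality is a volume estimate: two balls of radius $1/2$ contain $2^{d-1}$ times fewer samples than one ball of radius $1$. Later analysis has examined smaller connection radii [4]. This paper asks how much a better search could save on the same roadmap.

Without a heuristic, bi-directional Dijkstra search is instance-optimal up to a constant factor on weighted multigraphs [5]; see [6] for simple graphs. A planner, however, also has coordinates. Given a consistent heuristic, A\* is the best unidirectional search [7], and its average behavior on Euclidean graphs is studied in [8]. Most bi-directional heuristic searches are *front-to-end*, meaning that they use only estimates of the costs to the start and goal [9]–[12]. *Front-to-front* searches also use estimates between arbitrary nodes, and considerable effort has gone into reducing their overhead [13], [14].

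Eckerle et al. [15] showed that any correct search must expand a vertex cover of a certain graph of node pairs. For front-to-end search these covers are well understood [16]. They can be approximated within a factor $2$, which is the best deterministic guarantee on general graphs [12]. We know of no work that evaluates the front-to-front optimum on random roadmaps or gives a search attaining it.

*Statement of Contributions*: First, Section III presents Tilted Bi-directional Search (TBS), the potential method of [9], [10] with a linear potential. Second, Section IV proves that on homogeneous roadmaps no correct search, front-to-front or otherwise, makes asymptotically fewer expansions. The main new ingredient is a sharp volume inequality, proved by symmetrizing along the circles through the start and goal. That section also proves homogeneity for the roadmaps of [1] in two settings. Third, Section V treats the case of an asymptotically tight heuristic. There TBS beats every unidirectional or front-to-end search by a factor exponential in $d$.

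## II. Problem Definition

Fix $d\ge2$ and put $k=(d-1)/2$. Let $\mathcal X\subset\mathbb R^d$ be bounded, let $\mathcal X\setminus\mathcal X_{\rm obs}$ be open, and let $\mathcal X_{\rm free}$ be its closure. Choose coordinates so that the start is $s=0$ and the goal is $g=(1,0,\dots,0)$. We call these the *roots*, and $o$ denotes either one. Write $\mu$ for volume and $\zeta_d$ for the volume of the unit ball.

The *random roadmap* $G_n$ has as nodes the roots and $n$ independent uniform samples from $\mathcal X_{\rm free}$. Its edges are the collision-free segments shorter than

$$r=4\left(\frac{(1+\eta)\,\mu(\mathcal X_{\rm free})\log n}{d\,\zeta_d\,n}\right)^{1/d},\tag{1}$$

with cost equal to length. This is the radius of [1], with $\eta\ge0$ fixed. "With high probability" (w.h.p.) means with probability tending to $1$. The letters $c,C$ denote positive constants independent of $n$.

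Fix $\beta\in[0,1]$. A *$\beta$-graph* is a finite undirected graph on points of $\mathbb R^d$ in which $s$ and $g$ are connected and every edge $uv$ costs at least $\beta|u-v|$. The parameter records what the search may assume: $\beta=0$ is blind search, as in BFMT\*, and $\beta=1$ is the Euclidean heuristic. Let $D$ be shortest-path cost, and let $D^*=D(s,g)$.

> **Roadmap search problem:** Given $\beta$ and the coordinates of all nodes, *expand* nodes one at a time, each expansion revealing the incident edges and their costs. Return a path of revealed edges from $s$ to $g$, using as few expansions as possible.

Any node may be expanded at any time, so a search may grow any number of trees. A search is *$\tau$-admissible* if on every $\beta$-graph, and for every outcome of its random choices, its path costs at most $(1+\tau)D^*$. It is *exact* if $\tau=0$.

Finally, we define homogeneity. For $\rho\in[0,1]$ let

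$$W(\rho)=\{x:|x|+\rho|x-g|\le1\}\cup\{x:\rho|x|+|x-g|\le1\}.$$

Thus $W(0)$ is a union of two unit balls, and $W(1)$ is the segment $sg$. Consider a sequence of $\beta$-graphs, with numbers $\gamma>\beta$ and $\nu>0$ that may vary along it, and put $\rho=\beta/\gamma$. The sequence is *homogeneous with stretch $\gamma$ and density $\nu$* if the following hold for some positive $h=o(1-\rho)$ and some fixed $\delta>0$.

- **(H1)** $D(o,x)\ge\gamma(|x-o|-h)$ for both roots and every node $x$, and $D^*\le\gamma(1+h)$.
- **(H2)** Call a node $x$ *regular* if $D(o,x)\le\gamma(|x-o|+h)$ for both roots. Tile $\mathbb R^d$ by cubes of diameter $h$. Uniformly over cubes $Q$ meeting the $\delta$-neighborhood of $W(\rho)$, the numbers of nodes and of regular nodes in $Q$ are both $(1+o(1))\nu\mu(Q)$.

## III. The TBS Algorithm

### A. High-level description

BFMT\* orders each wavefront by cost from its root. TBS subtracts from the forward costs, and adds to the backward costs, the potential

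$$\pi(x)=\beta\,(x_1-\tfrac12).\tag{2}$$

On a homogeneous roadmap, the forward tree then grows through the sets

$$E(p)=\{x:|x|-\rho x_1<p\}.$$

Each is an ellipsoid with a focus at $s$. One semi-axis is $p/(1-\rho^2)$ and the others are $p/\sqrt{1-\rho^2}$, so

$$\mu(E(p))=\zeta_d\,p^d(1-\rho^2)^{-(d+1)/2}.\tag{3}$$

The backward tree grows through the mirror images of these sets. The two ellipsoids touch when $p=(1-\rho)/2$.

### B. Detailed description

TBS keeps two trees $\mathcal T_s,\mathcal T_g$ and one priority queue of edges. It does not use the connection rule of FMT\*. Instead, as in lazy A\* [17], it checks an edge for collision when the edge leaves the queue. Below, $o'$ is the root other than $o$, $\pi_s=-\pi$, and $\pi_g=\pi$.

**Algorithm 1: Tilted Bi-directional Search**

```
1  Add(s, s, 0);  Add(g, g, 0)
2  while the queue is not empty
3      remove an entry (o, u, x) of least key
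4      if o = bridge
5          if CollisionFree(u, x)
6              return the path through both trees and the edge ux
7      else if x ∉ T_o and CollisionFree(u, x)
8          Add(o, x, c_o(u) + Cost(ux)), with parent u
9  return Failure

Add(o, x, c)
1  insert x in T_o;  c_o(x) ← c
2  for y in Near(x)                              // one expansion
3      queue (o, x, y) with key c + Cost(xy) + π_o(y)
4      if y ∈ T_o'
5          queue (bridge, x, y) with key (c + Cost(xy) + c_o'(y))/2
```

On a $\beta$-graph, Near lists the neighbors and CollisionFree always succeeds. On $G_n$, Near may list all nodes within distance $r$, since blocked edges are discarded later without affecting the trees. There is one successful collision check per tree edge, and one for the bridge.

**Lemma 1 (Correctness).** *Suppose that $|\pi(u)-\pi(v)|\le\mathrm{Cost}(uv)$ on every edge and that $\max\{-\pi(s),\pi(g)\}\le D^*/2<\infty$, as holds for (2) on every $\beta$-graph. Then Algorithm 1 returns a shortest path, and every $x\in\mathcal T_o$ satisfies $D(o,x)+\pi_o(x)\le D^*/2$.*

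*Proof.* Each tree runs Dijkstra's algorithm with nonnegative reduced costs, so $c_o(x)=D(o,x)$ on $\mathcal T_o$. Let $y_0,\dots,y_m$ be a shortest path from $s$ to $g$. Its forward keys $q_i=D(s,y_i)-\pi(y_i)$ are nondecreasing, and its backward keys are $D^*-q_i$. Choose $j<m$ with $q_j\le D^*/2\le q_{j+1}$.

At the start of any iteration, if one of $y_0,\dots,y_j$ is missing from $\mathcal T_s$, the first missing node has a queued entry of key at most $D^*/2$. The same applies to $y_m,\dots,y_{j+1}$ and $\mathcal T_g$. If none is missing, the bridge $y_jy_{j+1}$ is queued with key $D^*/2$. Hence the queue never empties, and every removed key is at most $D^*/2$, including that of the returned bridge. ∎

In particular, TBS returns a path at least as short as that of BFMT\* run on the same samples without resampling. It therefore inherits the asymptotic optimality proved in [1].

## IV. Optimality of TBS

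We first show that random roadmaps are homogeneous away from obstacles. We then determine the optimal expansion count on any homogeneous sequence, and close with two generalizations.

### A. Homogeneity of random roadmaps

**Theorem 1 (Homogeneity).** *Suppose that the convex hull of $W(\beta)$ lies in $\mathcal X\setminus\mathcal X_{\rm obs}$. Then $G_n$ is homogeneous w.h.p., with density $\nu=n/\mu(\mathcal X_{\rm free})$ and a deterministic stretch satisfying $\gamma-1=\Theta((\log n)^{-1/k})$.*

The proof follows an established scheme from Euclidean first-passage percolation: regularize the distance, prove concentration, and deduce near-superadditivity. See [18], and [19] for disk graphs. Related planar estimates appear in [20]. We give the details because, for $\beta=1$, the error must be small compared with $\gamma-1$.

*Proof.* Let $P$ be a Poisson process of intensity $\nu$ on $\mathbb R^d$, and put $\lambda=\nu r^d=\Theta(\log n)$. A *chain* from $x$ to $y$ is a polygonal path whose inner vertices are distinct points of $P$. A step $uv$ costs $|u-v|$ if $u,v\in P$ and $|u-v|<r$, and costs $6|u-v|$ otherwise. The least cost $\Phi(x,y)$ of a chain is a metric, with

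$$|x-y|\le\Phi(x,y)\le6|x-y|.$$

Its mean depends only on $\ell=|x-y|$; call it $t(\ell)$. By subadditivity, $\gamma:=\lim_{\ell\to\infty}t(\ell)/\ell$ exists and $t(\ell)\ge\gamma\ell$.

*Step 1: Concentration.* Let $\ell\ge r$, and take an optimal chain with the fewest vertices. Nonconsecutive inner vertices are at least $r$ apart, since otherwise they could be joined directly. So there are at most $14\ell/r$ inner vertices, and a cube of diameter $r/2$ contains at most two.

Regard the restrictions of $P$ to a tiling by such cubes as independent coordinates. Only finitely many affect $\Phi(x,y)$. Losing a vertex of the chain raises the cost of its two steps by at most $10r$ in total. Thus any change of $P$ that alters only $i$ of the cubes containing inner vertices raises $\Phi(x,y)$ by at most $20ri$.

Talagrand's inequality [21] states that, in a product space, $\mathbb P(A)\,\mathbb P(\mathrm{dist}(\cdot,A)\ge u)\le e^{-u^2/4}$, where

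$$\mathrm{dist}(\omega,A)=\sup_{\alpha\ge0,\ |\alpha|=1}\ \inf_{\omega'\in A}\ \sum_{i:\,\omega_i\ne\omega_i'}\alpha_i.$$

Take $A=\{\Phi\ge a+u\}$, and give equal weights to the cubes containing inner vertices. We obtain $\mathbb P(\Phi\le a)\,\mathbb P(\Phi\ge a+u)\le e^{-cu^2/(r\ell)}$ for all $a$ and all $u>0$. This gives concentration about a median, and hence about the mean:

$$\mathbb P(|\Phi(x,y)-t(\ell)|>u)\le Ce^{-cu^2/(r\ell)}.\tag{4}$$

*Step 2: Linearity.* Let $\ell\ge2r$. On an optimal chain from $0$ to $2\ell g$, let $p$ be the first point at distance $\ell$ from $0$, and let $q$ be the last point at distance $\ell$ from $2\ell g$. Then $p$ comes no later than $q$. Cutting a step at either point adds at most $5r$, so

$$\Phi(0,p)+\Phi(q,2\ell g)\le\Phi(0,2\ell g)+10r.$$

Move $p$ and $q$ to $r$-nets of their spheres, each of size $O((\ell/r)^{d-1})$. By (4) and a union bound, the expected minimum cost from a center to its net is at least $t(\ell)-C\sqrt{r\ell\log(\ell/r)}$. Therefore

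$$t(2\ell)\ge2t(\ell)-C\sqrt{r\ell\log(\ell/r)}.$$

Dividing by $2\ell$ and summing over $\ell,2\ell,4\ell,\dots$ gives $t(\ell)\le\gamma\ell+C\sqrt{r\ell\log(\ell/r)}$. Now apply (4) on an $r$-net of $\mathcal X$, which has $O(n)$ points. With probability $1-O(1/n)$,

$$\big|\Phi(o,x)-\gamma|x-o|\big|\le C\sqrt{r\log n}\quad\text{for both roots and all }x\in\mathcal X.\tag{5}$$

*Step 3: Size of the stretch.* In this step, rescale so that $r=1$ and $P$ has intensity $\lambda$.

In each slab $i/3\le x_1\le i/3+1/6$, take the point of $P$ nearest the first axis, at distance $Y_i$. Then $\mathbb P(Y_i>y)=\exp(-\lambda\zeta_{d-1}y^{d-1}/6)$, so $\mathbb EY_i^2\le C\lambda^{-1/k}$. A step between consecutive points advances by some $a\in[1/6,1/2]$ along the axis. Its length is at most $a+3b^2$, where $b=Y_i+Y_{i+1}$. If the length is at least $1$, then $3b^2\ge a$. In all cases the step costs at most $a+36b^2$. Hence $\gamma-1\le C\lambda^{-1/k}$.

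For the reverse bound, let $\psi(z)=|z|$ if $|z|<1$, and $\psi(z)=6|z|$ otherwise. For $\vartheta\ge1$ put $F(z)=\exp(z_1-\vartheta(\psi(z)-z_1))$. Writing $z_\perp$ for the last $d-1$ coordinates, we have

$$F(z)\le3e^{-\vartheta|z_\perp|^2/2}\ \ (|z|<1),\qquad F(z)\le e^{-4\vartheta|z|}\ \ (|z|\ge1).$$

Thus $\int F\le C\vartheta^{-k}$, and we can choose $\vartheta=C\lambda^{1/k}$ with $\lambda\int F\le1/2$. The quantity $\exp(\ell-\vartheta(\Phi(0,\ell g)-\ell))$ is at most the sum, over all chains, of the product of $F$ over their steps. Bound the last factor by $3$ and integrate over the inner vertices, using the multivariate Mecke formula. The expected sum is at most $3\sum_{j\ge0}(\lambda\int F)^j\le6$. Jensen's inequality gives $\ell-\vartheta(t(\ell)-\ell)\le\log6$, so $\gamma-1\ge1/\vartheta$.

*Step 4: Return to the roadmap.* Condition on $P$ having exactly $n$ points in $\mathcal X_{\rm free}$, and use these as the samples. This event has probability at least $c/\sqrt n$, so (5) still holds w.h.p.

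Let $K_a$ be the $a$-neighborhood of the convex hull of $W(\beta)$. Choose $\delta$ with $K_{5\delta}\subset\mathcal X\setminus\mathcal X_{\rm obs}$. By (1), a free ball of radius $0.39r$ contains on average at least $(1.56^d/d)\log n\ge1.2\log n$ samples. A union bound over an $(r/100)$-net gives the following *covering property*: w.h.p., every open ball of radius $2r/5$ centered in $K_{4\delta}$ contains a sample.

Let $u,v\in K_{4\delta}$ be nodes with $|u-v|\ge r$. Divide $uv$ into $\lceil5|u-v|/r\rceil\le6|u-v|/r$ equal pieces, and choose a sample within $2r/5$ of each division point. Consecutive choices are less than $r$ apart, so $D(u,v)\le6|u-v|$.

For a node $x\in K_{3\delta}$, (5) and $\gamma\to1$ show that an optimal chain from $o$ to $x$ has length $|x-o|+o(1)$. It therefore stays in $K_{4\delta}$. Replacing its long steps as above gives $D(o,x)\le\Phi(o,x)$. Conversely, at most four edges of a simple roadmap path touch a root, so $\Phi(o,x)\le D(o,x)+20r$ for every node $x$.

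Take $h=r^{1/3}$, which is $o(1-\rho)$ by Step 3. Then (5) gives (H1) and makes every node in $K_{3\delta}$ regular. Since $\rho\to\beta$, eventually $W(\rho)\subset K_\delta$, and the cubes in (H2) lie in $K_{3\delta}$. Each has expected sample count at least $cn^{2/3}$, so Chernoff's bound gives (H2). ∎

### B. The optimal number of expansions

The next lemma bounds the region that a correct search can leave unexplored. Its proof adapts the idea of Steiner symmetrization, with circular arcs in place of parallel lines.

**Lemma 2 (Two-ellipsoid inequality).** *Let $0\le\rho<\Lambda\le1$. Suppose that a measurable set $U\subset\mathbb R^d$ satisfies*

$$|u|+\rho|u-v|+|v-g|\ge\Lambda\qquad\text{for all }u,v\in U.\tag{6}$$

*Then $\mu(\mathbb R^d\setminus U)\ge2\mu(E)$, where $E=E((\Lambda-\rho)/2)$.*

*Proof.* Let a bar denote reflection in the hyperplane $x_1=1/2$. Since $(1-\rho)x_1\le|x|-\rho x_1$, the set $E$ lies in $\{x_1<1/2\}$. It is therefore disjoint from $\bar E$.

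A point $x$ off the first axis lies in a half-plane bounded by that axis, indexed by $\omega\in S^{d-2}$. Let the triangle $sxg$ have angle $a$ at $g$ and angle $b=\theta-a$ at $s$, so that $0<a<\theta<\pi$. With $\omega$ and $\theta$ fixed, $x$ moves along a circular arc from $s$ to $g$, on a circle of diameter $1/\sin\theta$. If $x'$ lies on the same arc with parameter $a'\ge a$, the law of sines gives

$$|x|=\frac{\sin a}{\sin\theta},\qquad|x-x'|=\frac{\sin(a'-a)}{\sin\theta},\qquad|x'-g|=\frac{\sin(\theta-a')}{\sin\theta}.$$

In the half-plane, $x$ has polar coordinates $(\sin a/\sin(a+b),\,b)$. The area element is therefore $\sin a\sin b\,\sin^{-3}\theta\,da\,db$. The distance to the axis is $\sin a\sin b/\sin\theta$. Hence

$$d\mu=\frac{[\sin a\,\sin(\theta-a)]^{d-1}}{\sin^{d+1}\theta}\,da\,d\theta\,d\omega,\tag{7}$$

with counting measure on $S^0$ when $d=2$. Since $2\sin a\sin(\theta-a)=\cos(2a-\theta)-\cos\theta$, the weight on each arc is a decreasing function of $|a-\theta/2|$.

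Fix an arc, and define

$$f(m)=\frac{2\sin\frac{\theta-m}2+\rho\sin m}{\sin\theta},\qquad0\le m\le\theta.$$

This function is concave, with $f(0)>1\ge\Lambda$ and $f(\theta)=\rho<\Lambda$. So $\{f\ge\Lambda\}$ is an interval $[0,m_0]$.

Let $u,v\in U$ lie on the arc, with parameters $a\le a'$, and put $m=a'-a$. Concavity of the sine gives $\sin a+\sin(\theta-a')\le2\sin\frac{\theta-m}2$. By (6), $f(m)\ge\Lambda$, so $m\le m_0$. Thus $U$ meets the arc inside a parameter interval of length $m_0$. Its weight is at most that of the centered interval

$$I=\left[\tfrac{\theta-m_0}2,\ \tfrac{\theta+m_0}2\right].$$

It remains to identify the rest of the arc. The point $x$ with parameter $(\theta-m)/2$ satisfies

$$f(m)=|x|+\rho|x-\bar x|+|\bar x-g|=2(|x|-\rho x_1)+\rho.$$

So $m>m_0$ exactly when $x\in E$. By symmetry, the part of the arc outside $I$ is its intersection with $E\cup\bar E$. Each arc has finite total weight, so on each arc the complement of $U$ weighs at least as much as $E\cup\bar E$. Integrating (7) completes the proof. ∎

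We can now prove the main result.

**Theorem 2 (Optimal expansion count).** *For a homogeneous sequence of $\beta$-graphs, let*

$$N^*=2^{1-d}\,\nu\zeta_d\,\frac{(1-\rho)^{(d-1)/2}}{(1+\rho)^{(d+1)/2}}.$$

*(i) Every $\tau$-admissible search with $\tau=o(1-\rho)$ expands at least $(1-o(1))N^*$ nodes.*

*(ii) TBS is exact and makes $(1+o(1))N^*$ expansions.*

*Proof.* By (3), $N^*=2\nu\mu(E((1-\rho)/2))$.

(i) We begin with the shortcut argument of [7], [15]. Suppose that distinct nodes $u,v$ are never expanded. Insert an edge $uv$ of cost $\beta|u-v|$, replacing any existing one. The result is a $\beta$-graph on which the search runs identically and returns the same path. Therefore

$$D^*\le(1+\tau)\big(D(s,u)+\beta|u-v|+D(v,g)\big).\tag{8}$$

This also holds when $u=v$. If both nodes are regular, (H1) gives

$$|u|+\rho|u-v|+|v-g|\ge1-\tau-3h.$$

Let $U$ be the union of $\mathbb R^d\setminus W(\rho)$ and all cubes containing an unexpanded regular node. We claim that $U$ satisfies (6) with $\Lambda=1-\tau-7h$. For two points of such cubes, moving each to a node changes the left side by at most $4h$ in total. If $u\notin W(\rho)$, the left side is at least $|u|+\rho|u-g|>1$, and the case $v\notin W(\rho)$ is symmetric.

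Every cube meeting $\mathbb R^d\setminus U$ meets $W(\rho)$ and has all its regular nodes expanded. By (H2), Lemma 2 and (3), the number of expansions is at least

$$(1-o(1))\,\nu\,\mu(\mathbb R^d\setminus U)\ge(1-o(1))\left(\frac{\Lambda-\rho}{1-\rho}\right)^dN^*=(1-o(1))N^*.$$

(ii) By Lemma 1 and (H1), each $x\in\mathcal T_s$ satisfies $|x|-\rho x_1\le(1-\rho)/2+3h/2$. Its cube therefore lies in $E((1-\rho)/2+4h)$, which is a dilation of $E((1-\rho)/2)$ by $1+o(1)$. The latter set lies in $W(\rho)$, because its points satisfy

$$|x|+\rho|x-g|\le|x|+\rho|x-\bar x|+|\bar x-g|<1.$$

So (H2) applies and gives $|\mathcal T_s|\le(1+o(1))N^*/2$. The backward tree is symmetric. ∎

The lower bound applies even to a search designed with advance knowledge of the given roadmap, provided it remains correct on other $\beta$-graphs.

**Corollary 1 (Limits of the speed-up).** *Under the hypothesis of Theorem 1, w.h.p. the minimum number of expansions of an exact search is $(1+o(1))2^{1-d}\nu\zeta_d$ if $\beta=0$, and $\Theta(n/\log n)$ if $\beta=1$.*

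*Proof.* If $\beta=0$, then $\rho=0$. If $\beta=1$, then $(1-\rho)^k=\Theta(1/\log n)$. ∎

Thus the estimate of [1] is the exact optimum for blind search in open space. The Euclidean heuristic improves it by a factor of order $\log n$, and no more.

### C. Clutter and query generalizations

Theorem 2 also applies when obstacles cause the stretch. Let $O$ be a union of closed unit balls whose centers are at least $3$ apart and form a stationary, isotropic, ergodic point process. Let $\Gamma$ be the length metric that charges $2$ per unit length in the interior of $O$, and $1$ elsewhere. Between points outside $O$ it equals the obstacle-avoiding distance, since a chord can be replaced by an arc at most $\pi/2$ times as long.

By Kingman's theorem [22], $\Gamma(0,\ell\omega)/\ell$ converges almost surely in each direction $\omega$. Since $\Gamma(x,y)\le2|x-y|$, the limit is translation invariant and the convergence is uniform in $\omega$. Ergodicity and isotropy then give a constant $\gamma\ge1$ with

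$$\Gamma(0,x)=\gamma|x|+o(|x|)\quad\text{almost surely.}\tag{9}$$

**Theorem 3 (Isotropic clutter).** *Let $\mathcal X$ be the ball of radius $6$ about $s$. Take as obstacles its boundary and the balls of $O/j$, omitting any ball that contains a root. If $\beta<\gamma$ and the integer $j=j_n$ tends to infinity slowly enough, then $G_n$ is homogeneous w.h.p., with stretch $\gamma$ and density $n/\mu(\mathcal X)$.*

*Proof.* Take $\delta=1/10$ and first fix $h\le1/10$. As $j\to\infty$, (9) and stationarity show that w.h.p. all obstacle-avoiding distances from the roots to free points $x\in\mathcal X$ are within $h/2$ of $\gamma|x-o|$. Omitting two balls changes these distances by only $O(1/j)$. This gives the lower bounds in (H1). By the ergodic theorem, the free volume fractions of $\mathcal X$ and of the finitely many cubes in (H2) tend to the same positive constant.

Now fix such an obstacle set and let $n\to\infty$. Let $x$ be a point of one of these cubes, outside the obstacles. Its shortest paths to the roots have length at most $2|x-o|<5$, so they stay inside $\mathcal X$. They can be pushed off the balls at arbitrarily small extra cost.

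Probabilistic exhaustivity [1, Theorem 1] states that a path of positive clearance can w.h.p. be traced through the samples, with steps at most $r$, within distance $r$, and with any prescribed relative excess length. Combine this with the covering property in a small free ball about $x$. It follows that $x$ has a fixed neighborhood in which w.h.p. all nodes are regular. Taking $x=g$ completes (H1). Finitely many such neighborhoods cover all but a fraction $h$ of the free volume of each cube. The law of large numbers then gives (H2) with relative error $O(h)$.

Finally, let $h\to0$ slowly with $j$, and let $j\to\infty$ slowly with $n$. This suffices because $1-\rho$ is a positive constant. ∎

The shortcut used in (8) may be longer than $r$, so a planner that relies on the disk structure is not covered by Theorem 2. The next result shows that such a planner still cannot improve the order $n/\log n$.

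**Theorem 4 (Neighborhood queries).** *Let the segment $sg$ lie in $\mathcal X\setminus\mathcal X_{\rm obs}$. Consider a planner that knows the obstacles and $r$, and learns about samples only by listing those within distance $r$ of points it chooses. Suppose that for every finite sample set it returns a shortest roadmap path whenever one exists. Then on $G_n$ it sees $\Omega(n/\log n)$ distinct samples w.h.p. TBS with $\beta=1$ sees $O(n/\log n)$ samples w.h.p.*

*Proof.* The upper bound follows as in Theorem 2(ii), since $r=o(h)$.

For the lower bound, put $\varepsilon=\gamma-1$ and $a=r/(10\sqrt d)$. Call a point of $2a\mathbb Z^d$ a *site* if $1/4\le x_1\le3/4$ and it lies within $\sqrt\varepsilon/4$ of the axis. There are $M=\Theta(\varepsilon^kr^{-d})=\Theta(n/\log^2n)$ sites, in $\Theta(Mr)$ rows parallel to the axis.

In the cube of side $a$ centered at a site $p$, let $y_p$ be the sample nearest the line of its row, at distance $Y_p$. If the cube is empty, set $Y_p=r$ and let $y_p$ be a sample within $2r/5$ of $p$, which exists by the covering property. In the Poisson model the $Y_p$ are independent, with $\mathbb P(Y_p>yr)\le e^{-c\lambda y^{d-1}}$. Hence $\mathbb EY_p^4\le C\varepsilon^2r^4$. Hoeffding's inequality gives

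$$\sum_pY_p^4\le C\varepsilon^2r^4M\tag{10}$$

except with probability $e^{-c\varepsilon^4M}$. This remains negligible after conditioning on the sample count.

Call a site *probed* if it lies in a queried ball. Add all unprobed sites as new samples. No answer changes, so the new roadmap cannot have a path cheaper than $D^*\ge1+\varepsilon-o(\varepsilon)$.

Follow one row, using $y_p$ at probed sites and at both ends, and using $p$ elsewhere. Consecutive points are less than $r$ apart. A step exceeds its axial advance by at most $C(Y_p^2+Y_{p'}^2)/r$, where added samples contribute zero. Indeed, the advance is at least $a$ when both points lie in their cubes, and the excess is at most $2r$ otherwise. The two end samples are regular, so each joins its nearer root at cost at most $1/4+3\varepsilon/8+o(\varepsilon)$. The whole path costs at most

$$1+\tfrac34\varepsilon+o(\varepsilon)+\frac Cr\sum_{p\text{ probed in the row}}Y_p^2.$$

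Summing over rows gives $\sum_{p\text{ probed}}Y_p^2\ge c\varepsilon r^2M$. By (10) and Cauchy–Schwarz, at least $cM$ sites are probed. A constant fraction of them are pairwise more than $4r$ apart, so they lie in disjoint queried balls.

A free ball of radius $0.99r$ has expected sample count at least $7\log n$. By Chernoff's bound on an $(r/100)$-net, w.h.p. every ball of radius $r$ near the segment contains at least $\log n$ samples. The planner therefore sees $\Omega(M\log n)$ distinct samples. ∎

## V. Comparison with Other Searches

### A. Setup

A search is *unidirectional* if it never expands $g$. A *front-to-end* search sees no coordinates, only node labels and the values $H_o(x)=\beta|x-o|$. It must be exact on every graph with two consistent heuristics, that is, whenever $H_o(o)=0$ and $|H_o(u)-H_o(v)|\le\mathrm{Cost}(uv)$. This class includes A\*, MM [11], NBS [12], and the average-potential method of [9], all run with these heuristics. Let $B$ denote the Beta function.

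### B. Results and Discussion

**Theorem 5 (Cost of restricted search).** *Consider a homogeneous sequence with $\rho\to1$, such as that of Theorem 1 with $\beta=1$. The minimum number of expansions is $(R_1+o(1))N^*$ for exact unidirectional search and $(R_2+o(1))N^*$ for front-to-end search, where*

$$R_1=\frac{4^kB(2k+1,k+1)}{B(k+1,k+1)},\qquad R_2=\frac{B(\frac{k+1}2,k+1)}{2B(k+1,k+1)}.$$

*As functions of $d$, $R_1=\Theta((8/\sqrt{27})^d)$ and $R_2=\Theta((8/\sqrt{27})^{d/2})$.*

*Proof.* Put $\kappa=1-\rho$ and use the spheroidal coordinates

$$\sigma=|x|+|x-g|=1+\kappa z,\qquad w=|x|-|x-g|\in[-1,1].$$

The volume element is proportional to $(\sigma^2-w^2)[(\sigma^2-1)(1-w^2)]^{k-1}d\sigma\,dw$. The region $z\le2$ eventually contains $W(\rho)$. On that region, after division by a constant times $\kappa^k$, the volume element converges in total variation to

$$kz^{k-1}(1-w^2)^k\,dz\,dw.\tag{11}$$

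Errors of size $O(h)$ change $z$ and $w$ by $o(1)$. By (H2), it suffices to compare masses under (11).

*TBS.* Since $x_1=(1+\sigma w)/2$, the set $E(\kappa/2)$ is $\{z(1-w)+\sigma w<0\}$. The two ellipsoids therefore tend to $\{z<|w|/(1+|w|)\}$, whose mass is

$$2\int_0^1[w(1-w)]^k\,dw=2B(k+1,k+1).$$

*Unidirectional search.* By (8) with $v=g$, every regular node with $|x|+\rho|x-g|<1-2h$ is expanded. A\* expands only nodes with $|x|+\rho|x-g|\le1+2h$, and stops before expanding $g$. Both regions tend to $\{z<(1-w)/2\}$, whose mass is

$$2\int_0^1[4y^2(1-y)]^k\,dy=2\cdot4^kB(2k+1,k+1).$$

*Front-to-end search.* Let $\Delta(u,v)=\max_o\big||u-o|-|v-o|\big|$. As in [16], a shortcut of cost $\beta\Delta(u,v)$ preserves consistency. The proof of Theorem 2(i) thus gives a set $U$ satisfying (6), with $\Delta(u,v)$ in place of $|u-v|$ and with $\Lambda=1-7h$.

For two points with the same $z$ and with $w\le w'$, this says $w'-w\le2z+o(1)$. Among intervals of a given length, the centered one has the largest weight $(1-w^2)^k$. So the complement of $U$ has, up to $o(1)$, at least the mass of $\{z<|w|\}$, which is

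$$2\int_0^1[w(1-w^2)]^k\,dw=B(\tfrac{k+1}2,k+1).$$

Algorithm 1 attains this with the average potential $\pi=(H_s-H_g)/2$. Indeed, Lemma 1 and (H1) confine its forward tree to $z\le-w+o(1)$ and its backward tree to $z\le w+o(1)$.

Finally, the three bracketed polynomials have nondegenerate interior maxima $1/4$, $16/27$ and $2/\sqrt{27}$. Laplace's method gives the growth rates. ∎

The table evaluates these limiting ratios; it does not report simulations.

| Dimension $d$ | 2 | 3 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| Blind speed-up $2^{d-1}$ | 2 | 4 | 16 | 32 | 512 |
| A\* relative to TBS, $R_1$ | 1.36 | 2 | 4.57 | 6.97 | 38.5 |
| Best front-to-end relative to TBS, $R_2$ | 1.22 | 1.5 | 2.29 | 2.83 | 6.66 |

Bi-directionality remains exponentially valuable even when the heuristic is asymptotically tight, although the base drops from $2$ to $8/\sqrt{27}\approx1.54$. Front-to-end methods obtain only about the square root of this gain. TBS obtains all of it without evaluating a heuristic between the two wavefronts.

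## VI. Conclusion

On homogeneous roadmaps, the least number of expansions needed to find and certify a shortest path is asymptotically the number of nodes in two tangent ellipsoids. A linear potential attains this number, and the $2^{d-1}$ estimate of Starek et al. is the case of zero eccentricity.

The results are asymptotic in $n$ at fixed dimension, and they exclude the cost of drawing and indexing samples. They give no lower bound on collision checks for planners that read the whole sample set. Two questions remain open: the sharp constant in Theorem 4, and the best potential when large obstacles destroy homogeneity.
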